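# Sample–Memory Complexity of Online Primal-Dual Actor-Critic Methods for Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discounted constrained Markov decision process (CMDP) whose reward and $N$ utilities are observed only along a single trajectory. The online primal-dual natural actor-critic algorithm of Zeng, Doan and Romberg discards its samples, but it stores a critic table and a multiplier for every constraint. We ask how much of this memory is needed. For a fixed discount factor and Slater margin, we show that the optimal number of samples for reaching accuracy $\delta$ with $M$ bits of memory is

$$\widetilde\Theta\Big(\frac{D}{\delta^2}\Big(|\mathcal A|+\frac NM\Big)\Big),$$

where $D$ bounds the hitting times of the states. This holds for every $M$ that exceeds the size of one state-action table by a polylogarithmic factor. The upper bound is attained by a natural actor-critic algorithm with one critic and a new dual update, which tracks small random pools of constraints on logarithmically many time scales. The lower bound applies to all algorithms. To our knowledge, this is the first sample–memory trade-off in the number of constraints of a CMDP. The same dual update solves $d\times n$ zero-sum games with $\widetilde{\mathcal O}((d+n)/\delta^2)$ entry queries and only $\widetilde{\mathcal O}(1/\delta^2)$ bits of storage.

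## 1 Introduction

In a CMDP, an agent maximizes a cumulative reward while keeping several cumulative utilities above given thresholds (Altman, 1999). The number $N$ of constraints can be much larger than the control problem itself. A controller with few modes may, for example, owe a service guarantee to each of many users.

Zeng, Doan and Romberg (2021) study this problem online. Their algorithm follows one trajectory, uses each sample once, and never builds a model. One attraction of such a method is its small memory. However, it keeps $N+1$ critic tables and $N$ multipliers, which is as much as storing every utility function in full. This suggests a question:

*Does an online learner need a critic, or even a multiplier, for each constraint? If it has less memory than that, how many more samples does it need?*

The critics are easy to merge, because the actor uses only their weighted sum. The multipliers are the real obstacle. Each one accumulates evidence about its constraint over the whole run, and this lets a primal-dual method detect a violation of size $\delta$ with one noisy observation per iteration. A learner that forgets a constraint loses this evidence, and its policy may then drift toward violating that very constraint.

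### 1.1 Main Contributions

We determine the trade-off up to logarithmic factors, treating the discount factor and the Slater margin as constants.

- **Upper bound.** For every $M\ge M_0=\widetilde{\mathcal O}(|\mathcal S||\mathcal A|)$, an $M$-bit algorithm reaches optimality gap and constraint violation $\delta$ after $\widetilde{\mathcal O}(D(|\mathcal A|+N/M)/\delta^2)$ steps of one trajectory (Theorem 1).
- **Lower bound.** Every $M$-bit algorithm needs $\Omega(D(|\mathcal A|+N/M)/\delta^2)$ steps. At constant accuracy, the term $DN/M$ is necessary even when the utilities are observed without noise (Theorem 2).

Thus $\widetilde{\mathcal O}(|\mathcal S||\mathcal A|+N/|\mathcal A|)$ bits give the same sample complexity as unlimited memory, and the term $N/|\mathcal A|$ cannot be reduced by more than logarithmic factors. In particular, up to $|\mathcal S||\mathcal A|^2$ constraints cost only logarithmic factors in both memory and samples. With less memory, the dependence on $\delta$ is still $\delta^{-2}$.

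### 1.2 Related Works

Primal-dual actor-critic methods for CMDPs go back to Borkar (2005). Ding et al. (2020) give finite-time guarantees for the natural policy gradient version, and Zeng et al. (2021) state a rate of $\widetilde{\mathcal O}(N^2K^{-1/6})$ after $K$ samples for the single-trajectory version. The primal method of Xu et al. (2021) has no multipliers but evaluates every constraint. Recent work concentrates on last-iterate guarantees (Lu et al., 2026; Tran et al., 2026).

A single critic for the penalized reward appears in Tessler et al. (2019). Stochastic primal-dual methods for the occupancy linear program attain $\delta^{-2}$ rates with $\mathcal O(|\mathcal S||\mathcal A|+N)$ variables (Bai et al., 2022; Chen et al., 2022). These are the most memory-efficient guarantees we know for many constraints, and they keep all $N$ multipliers.

Our dual update is related to prediction with $n$ experts under a memory bound (Srinivas et al., 2022; Peng and Zhang, 2023; Peng and Rubinstein, 2023). We borrow the use of small pools on several time scales from the last two papers. Their algorithms for oblivious losses do not apply here, because the actor reacts to the multipliers. For adaptive losses, Peng and Rubinstein show that roughly $\sqrt n$ memory is necessary for sublinear regret. We avoid this barrier because past losses are summarized by a histogram of state-action pairs and can be measured again.

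Sampling constraints by weight, and arguing that the violated ones carry little weight, is the idea of Clarkson (1995). It is used in streaming algorithms by Assadi et al. (2019) and Assadi (2024). Our rule for combining pools is the sleeping-experts construction of Blum and Mansour (2007) and Daniely et al. (2015). The new ingredient is a recursion over temperatures in which the cost of measuring forgotten losses is the same on every time scale.

For matrix games, Grigoriadis and Khachiyan (1995) use $\widetilde{\mathcal O}((d+n)/\delta^2)$ queries and store $d+n$ weights. The small-space implementation of Clarkson et al. (2012), for the related problem of linear classification, has running time proportional to $\delta^{-4}$.

The remaining tools are standard. The actor analysis follows Even-Dar et al. (2009) and Agarwal et al. (2021), and the critic uses sweeps as in Kearns and Singh (1999). Our lower bounds embed in a CMDP the hide-and-seek problem of Shamir (2014), the bandit instances of Mannor and Tsitsiklis (2004), and set disjointness.

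## 2 Constrained Markov Decision Processes

A CMDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$. It has a reward $r_0$ and utilities $r_1,\dots,r_N$, all mapping $\mathcal S\times\mathcal A$ to $[-1,1]$. We write $d=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. For a stationary policy $\pi$, let

$$V_i^\pi=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kr_i(s_k,a_k)\,\Big|\,s_0\sim\rho\Big],$$

and let $Q_i^\pi$ be the corresponding Q function. The occupancy distribution $x^\pi(s,a)=(1-\gamma)\sum_k\gamma^k\Pr_\pi(s_k=s,a_k=a)$ satisfies $V_i^\pi=H\langle x^\pi,r_i\rangle$. The problem is

$$V^\star=\max_\pi V_0^\pi\quad\text{subject to}\quad V_i^\pi\ge0,\quad i=1,\dots,N,\tag{1}$$

and $\pi^\star$ denotes a maximizer. A constraint $V_i^\pi\ge b_i$ on a utility in $[0,1]$ takes this form after subtracting $(1-\gamma)b_i$ from the utility.

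**Assumption 1 (Slater's Condition).** For a known $\xi\in(0,1]$, some policy has $V_i^\pi\ge\xi$ for all $i\ge1$.

**Assumption 2 (Hitting Time).** Under uniformly random actions, the expected time to reach any state from any other state is at most $D$, where $D\ge1$.

Assumption 2 is weaker than the ergodicity assumed by Zeng et al. (2021). If every stationary probability is at least $\underline\mu$, and the chain is within $\underline\mu/2$ of stationarity after $\tau$ steps, then we may take $D=2\tau/\underline\mu$.

**Observations.** The learner follows one trajectory from $s_0\sim\rho$, without resets. After taking $a_k$ in $s_k$, it sees $s_{k+1}$ and a signal vector $R_k\in[-1,1]^{N+1}$ with mean $(r_i(s_k,a_k))_{i=0}^N$. Given the past, the law of $(R_k,s_{k+1})$ depends only on $(s_k,a_k)$. Noise-free signals are a special case. The learner knows $\mathcal S,\mathcal A,N,\gamma,\rho,\xi$ and has no other access to $\mathcal P$ or the $r_i$.

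**Definition 1.** An *$M$-bit learner* has a memory $\omega_k\in\{0,1\}^M$, with $\omega_0$ fixed. It chooses $a_k$ as a randomized function of $(k,\omega_k,s_k)$, and $\omega_{k+1}$ as a randomized function of $(k,\omega_k,s_k,a_k,R_k,s_{k+1})$. It may then announce a policy determined by $(k,\omega_{k+1})$. It cannot read its earlier announcements.

**Definition 2.** The announced policies $\pi_1,\dots,\pi_T$ form a *$\delta$-solution* if the averages $\bar V_i=\frac1T\sum_tV_i^{\pi_t}$ satisfy

$$V^\star-\bar V_0\le\delta\qquad\text{and}\qquad \bar V_i\ge-\delta,\quad i=1,\dots,N.$$

This is the averaged criterion of Ding et al. (2020), applied to each constraint. Zeng et al. (2021) state their bound for the sum of the violations, with positive parts inside the average, so the two rates are not directly comparable. Corollary 1 below treats a single output policy.

We use the following standard consequence of duality. All lemmas are proved in Appendix B.

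**Lemma 1.** Under Assumption 1, there is $\lambda^\star\ge0$ with $\|\lambda^\star\|_1\le2H/\xi$ such that $V_0^\pi+\sum_i\lambda_i^\star V_i^\pi\le V^\star$ for every $\pi$.

## 3 Pooled Primal-Dual Natural Actor-Critic Algorithm

The algorithm runs in rounds $t=1,\dots,T$, each consisting of many steps of the trajectory. It rounds every signal to $\pm1$ at random, preserving the mean, so that it only has to store integers. We add a dummy constraint with index $n=N+1$, whose signal is always $0$. In round $t$ the multiplier puts a fixed weight $\Lambda$ on one index $i_t\in[n]$.

**Using the trajectory.** To *go to* a state means to take uniformly random actions until that state is reached. We use three operations.

- A *probe* at $(s,a)$ goes to $s$, takes $a$, and observes the signals.
- A *rollout* of $\pi$ draws $s\sim\rho$, goes to $s$, and then follows $\pi$. Each action is declared to be the last with probability $1-\gamma$, independently. The rollout returns the last pair, which has law $x^\pi$, and its signals.
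- A *sweep* takes uniformly random actions until every pair has been executed.

**Time scales.** Let $T=B^{2J}$ for integers $B$ and $J$. For $0\le j\le J$, divide the rounds into consecutive *level-$j$ intervals* of length $B^{2j}$. An interval $I$ of level $j<J$ is one of the $B^2$ children of a level-$(j+1)$ interval. We write $I^-$ for the rounds of that parent which precede $I$. Given an integer $L$, set

$$\eta_j=\frac1{4B^j},\qquad\Theta_j=6LB^{j+2},\qquad q=9B^2L\min\{d,T\}.\tag{2}$$

Each round produces a pair $z_t$ and a vector $Y_t$ of utility signals at $z_t$. The regret against constraint $i$ on a set $E$ of rounds is

$$G_i(E)=\sum_{t\in E}\big(Y_{t,i_t}-r_i(z_t)\big).\tag{3}$$

These regrets are not stored. For the current interval of each level $j\ge1$, the algorithm keeps a *record* of the elapsed rounds, consisting of the histogram of the $z_t$ and the sum of the $Y_{t,i_t}$.

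Each current interval $I$ of level $j<J$ also has a *pool* $\mathcal C(I)\subseteq[n]$. An *entry* is a pair $(I,i)$ with $i\in\mathcal C(I)$. It has an integer score $g$, initially zero. After $u$ rounds of $I$, its weight is

$$w(I,i)=\exp(\eta_jg-4\eta_j^2u).\tag{4}$$

---

**Algorithm 1: Pooled Primal-Dual Natural Actor-Critic**

**Initialize** $\theta=0\in\mathbb Z^{\mathcal S\times\mathcal A}$.

**For** $t=1,\dots,T$, with $\pi_t(a\mid s)\propto\exp(\alpha\theta(s,a))$:

1. *Pool update.* For every interval $I$ of level $j<J$ that begins at $t$, discard the old level-$j$ pool and build $\mathcal C(I)$ by Algorithm 2.
2. *Multiplier.* Draw a current entry $(I,i)$ with probability proportional to $\eta_jw(I,i)$, where $j$ is the level of $I$, and set $i_t=i$. If there are no entries, set $i_t=n$.
3. *Dual update.* Obtain $(z_t,Y_t)$ from a rollout of $\pi_t$, and announce $\pi_t$. Add $Y_{t,i_t}-Y_{t,i}$ to the score of every current entry $(I,i)$. Update the records.
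4. *Critic update.* Set $\widehat Q^{(0)}=0$ and run sweeps $l=1,\dots,h$. When $(s,a)$ is first executed in sweep $l$, let $R$ be the reward signal plus $\Lambda$ times the signal of constraint $i_t$, and let $s'$ be the next state. Draw $a'\sim\pi_t(\cdot\mid s')$ and $\beta\sim\mathrm{Bernoulli}(\gamma)$, and set
$$\widehat Q^{(l)}(s,a)=R+\beta\,\widehat Q^{(l-1)}(s',a').$$
The action $a'$ is not executed. Only the two latest tables are kept.
5. *Actor update.* Set $\theta\leftarrow\theta+\widehat Q^{(h)}$.

---

**Algorithm 2: Pool for a Level-$j$ Interval $I$**

Split $[n]$ into $\lceil n/m\rceil$ blocks of at most $m$ indices. **For** each block:

1. If $I^-$ is empty, set $\widehat G_i=0$ for all $i$ in the block. Otherwise, make $B^{2j}$ probes at pairs drawn independently from the histogram of $I^-$. With $\widehat r_i$ the average of signal $i$ over these probes, set
$$\widehat G_i=\sum_{t\in I^-}Y_{t,i_t}-|I^-|\,\widehat r_i .$$
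2. Select each $i$ in the block independently with probability $\min\{1,\frac qn\exp(\widehat G_i/\Theta_j)\}$. Add each selected index to $\mathcal C(I)$, unless the pool already has $60q$ members.

---

Algorithm 2 uses $m$ accumulators. The block size $m$ is the only parameter that depends on the available memory.

## 4 Main Results

Section 4.1 states the bounds. Section 4.2 explains the main difficulty and gives separate guarantees for the actor and the dual update. Section 4.3 combines them.

### 4.1 Finite-Time Complexity

Fix $\delta,p\in(0,1)$ and set

$$\Lambda=\Big\lceil\frac{3H}\xi\Big\rceil,\quad B=\lceil\ln(11n)\rceil,\quad L=\Big\lceil\ln\frac{22ndT}p\Big\rceil,\quad h=\lceil HL\rceil,\quad\alpha=\frac1{2\Lambda h\sqrt T}.\tag{5}$$

Here $T=B^{2J}$, and $J\ge1$ is the smallest integer for which

$$20\Lambda H^2L^3\le\delta\sqrt T.\tag{6}$$

The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $d,N,H,1/\xi,1/\delta$ and $1/p$. Thus $T=\widetilde{\mathcal O}(H^6/(\xi\delta)^2)$.

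**Theorem 1.** Let Assumptions 1 and 2 hold. There is $M_0=\widetilde{\mathcal O}(|\mathcal S||\mathcal A|)$ such that, for every $M\ge M_0$, Algorithm 1 with a suitable block size is an $M$-bit learner. With probability at least $1-p$, it announces a $\delta$-solution within

$$K=\widetilde{\mathcal O}\Big(\frac{DH^6}{\xi^2\delta^2}\Big(H|\mathcal A|+\frac NM\Big)\Big)$$

steps.

**Theorem 2.** Let $|\mathcal S|\ge3$, $|\mathcal A|\ge2$, $N,M\ge1$, $D\ge|\mathcal S|$, $\gamma\in(0,1)$ and $\delta\le1/30$. Suppose that, for each $\rho$, some $M$-bit learner run for $K$ steps announces a $\delta$-solution with probability at least $2/3$ on every CMDP of these sizes that satisfies Assumptions 1 and 2 with $\xi=1$. Then

$$\text{(a)}\quad K\ge\frac D{1400\,\delta^2}\Big(|\mathcal A|+\frac NM\Big).$$

If success is required only for noise-free signals, we still have, for an absolute constant $c>0$,

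$$\text{(b)}\quad 1+\frac{2K}D\ge\frac{cN}M,\qquad\qquad\text{(c)}\quad M\ge\frac{|\mathcal S|}6-\log_2(2K).$$

For fixed $\gamma$ and $\xi$, Theorem 1 and part (a) match in $D,|\mathcal A|,N,M$ and $\delta$ simultaneously. By part (c), when $|\mathcal A|$ is bounded, $M_0$ is within logarithmic factors of the least memory that permits learning from polynomially many samples. The hard instances mix in one step under every policy, so they also satisfy the ergodicity assumption of Zeng et al. (2021). We do not claim that the powers of $H$ and $\xi$ are optimal.

**Corollary 1 (One Stationary Policy).** Fix $\gamma$ and $\xi$. In the setting of Theorem 1, an $M$-bit learner can announce a single stationary policy that is a $2\delta$-solution, with probability at least $1-2p$, within $\widetilde{\mathcal O}(D(|\mathcal S|+|\mathcal A|+N/M)/\delta^2)$ steps.

This is again optimal whenever $|\mathcal S|\le|\mathcal A|+N/M$.

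**Corollary 2 (Matrix Games).** Let $A\in[-1,1]^{d\times n}$ with $d,n\ge2$. With probability at least $1-p$, one can find mixed strategies with duality gap at most $\delta$ using $\widetilde{\mathcal O}((d+n)/\delta^2)$ entry queries, while storing $\widetilde{\mathcal O}(1/\delta^2)$ bits between queries.

Theorem 2 and the corollaries are proved in Appendix A.

### 4.2 Technical Challenges & Solution Sketch

**Technical Challenges.** With unlimited memory, the dual player could use exponential weights at temperature about $\sqrt T$. A histogram determines these weights, but measuring them to within a constant factor takes about $T$ probes per block. Doing so in every round costs $T^2\approx\delta^{-4}$ probes per block. The weights can change by a constant factor in $\sqrt T$ rounds, so measuring them only that often still costs $\delta^{-3}$.

The budget $\delta^{-2}$ allows only polylogarithmically many measurements at full accuracy. Between two of them, an untracked constraint could accumulate regret far above the temperature.

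We use the lower levels to prevent this. Suppose that no constraint has regret above $\Theta_j$ on any level-$j$ interval. Then weights at temperature $\Theta_j$ grow by a factor of at most $e$ during such an interval, so one measurement per interval is enough. The pool ensures that all but a small part of the weight grows much less. Over $B^2$ intervals the regret is therefore at most $B\Theta_j=\Theta_{j+1}$. Multiplying the length by $B^2$ multiplies the regret by only $B$, which is the square-root rate. Short intervals need only coarse measurements, and every level costs at most $T$ probes per block.

**Convergence of Actor.** The actor competes with $\pi^\star$ for whichever indices the dual player chooses.

**Proposition 1.** With the parameters (5), with probability at least $1-e^{-L}$,

$$\frac1T\sum_{t=1}^T\big(V^\star-V_0^{\pi_t}-\Lambda V_{i_t}^{\pi_t}\big)\le\frac{13\Lambda H^2L^2}{\sqrt T}.$$

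**Convergence of Dual.** The dual guarantee does not use the MDP structure. Consider any $d$-element set and functions $r_1,\dots,r_n$ from it to $[-1,1]$. A probe at a point $z$ returns a fresh vector in $\{-1,0,1\}^n$ whose law depends only on $z$ and whose mean is $(r_i(z))_i$. Let $\mathcal F_t$ be the history up to the end of step 1 of round $t$.

**Proposition 2.** Let $n\ge2$, $J\ge1$, $B\ge\ln(11n)$, $T=B^{2J}$ and $L\ge\ln(2ndT)$. Run steps 1–3 with the parameters (2). Let $z_t$ be any random point that is conditionally independent of the draw in step 2 given $\mathcal F_t$, and let $Y_t$ be a fresh signal vector at $z_t$. Then, with probability at least $1-10nTe^{-L}$,

$$\max_{i\in[n]}G_i(\{1,\dots,T\})\le6LB^2\sqrt T.$$

The pool updates make at most $JT\lceil n/m\rceil$ probes. The dual update stores $\mathcal O(m+Jq)$ integers of $\mathcal O(\log(ndT))$ bits each.

### 4.3 Proof of Theorem 1

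We first bound the duration of the three operations.

**Lemma 2.** Under Assumption 2, given any history and any integer $u\ge1$, each of the following holds with probability at least $1-2d\,2^{-u}$: a probe takes $\mathcal O(uD)$ steps, a rollout takes $\mathcal O(u(D+H))$ steps, and a sweep takes $\mathcal O(uD|\mathcal A|)$ steps.

**Accuracy.** We analyze the algorithm run to completion. Given $\mathcal F_t$ and $i_t$, the variable $Y_{t,i_t}-r_i(z_t)$ lies in $[-2,2]$ and has mean $(V_{i_t}^{\pi_t}-V_i^{\pi_t})/H$. Apply the Azuma–Hoeffding inequality for each $i$, with failure probability $e^{-L}$. Together with Proposition 2 and $4\le B\le L$, this gives

$$\frac1T\sum_t\big(V_{i_t}^{\pi_t}-V_i^{\pi_t}\big)\le\frac{H(6LB^2+\sqrt{8L})}{\sqrt T}\le\frac{7HL^3}{\sqrt T}\qquad\text{for all }i\in[n].$$

Multiply by $\Lambda$, add the bound of Proposition 1, and use (6):

$$V^\star-\bar V_0-\Lambda\bar V_i\le\delta\qquad\text{for all }i\in[n].\tag{7}$$

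The total failure probability is at most $(10nT+n+1)e^{-L}\le p/2$.

Since $\bar V_n=0$, taking $i=n$ gives $V^\star-\bar V_0\le\delta$. Let $\nu=\max_{i\in[n]}(-\bar V_i)\ge0$. Averaging Lemma 1 over the $\pi_t$ gives $V^\star-\bar V_0\ge-2H\nu/\xi$. Hence (7) yields $(\Lambda-2H/\xi)\nu\le\delta$, and so $\nu\le\delta$.

**Memory.** The entries of $\widehat Q^{(l)}$ are integers of magnitude at most $2\Lambda h$, and those of $\theta$ are at most $2\Lambda hT$. A sweep needs $d$ flags. By Proposition 2 and $Jq=\widetilde{\mathcal O}(d)$, everything except the accumulators fits in $M_1=\widetilde{\mathcal O}(d)$ bits. An accumulator needs $b=\lceil\log_2(2T+1)\rceil$ bits. Put

$$M_0=2(M_1+b),\qquad m=\min\{n,\lfloor M/(2b)\rfloor\}.$$

For $M\ge M_0$ the algorithm uses at most $M$ bits, and $\lceil n/m\rceil=\widetilde{\mathcal O}(1+N/M)$.

**Samples.** There are $Th$ sweeps, $T$ rollouts and at most $JT\lceil n/m\rceil$ probes. Let $W$ be the sum of these three numbers, and apply Lemma 2 with $u=\lceil\log_2(4dW/p)\rceil$. With probability at least $1-p/2$, the run takes

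$$\mathcal O\Big(uT\big(hD|\mathcal A|+D+H+JD\lceil n/m\rceil\big)\Big)=\widetilde{\mathcal O}\Big(TD\Big(H|\mathcal A|+\frac NM\Big)\Big)$$

steps. Substituting the value of $T$ completes the proof. ∎

## 5 Conclusion & Future Work

An online learner for a CMDP needs neither a critic nor a multiplier for each constraint. Once it can store about one state-action table, the optimal additional cost of $N$ constraints is $\widetilde\Theta(DN/(M\delta^2))$ samples.

Four questions remain open. We have not determined the optimal dependence on the horizon, or the trade-off for memory between $|\mathcal S|$ and $|\mathcal S||\mathcal A|$. We do not know whether the term $|\mathcal S|$ in Corollary 1 is needed. Finally, Algorithm 1 has inner loops, and it would be useful to attain the same trade-off with an actor update after every sample.

## Appendix A Proof of Main Results

We use the Azuma–Hoeffding inequality in the following form. If $X_1,\dots,X_u$ are adapted and lie in $[-c,c]$, then their sum exceeds the sum of their conditional means by more than $c\sqrt{2uL}$ with probability at most $e^{-L}$. The same bound holds in the other direction.

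### A.1 Proof of Proposition 1

Let $Q_t=Q_0^{\pi_t}+\Lambda Q_{i_t}^{\pi_t}$, and let $\widehat Q_t$ be the table $\widehat Q^{(h)}$ of round $t$. Then $\|\widehat Q_t\|_\infty\le U$, where $U=2\Lambda h\le4\Lambda HL$.

The first execution of a pair in a sweep occurs at an almost surely finite stopping time. Hence, given the history before sweep $l$, the mean of $\widehat Q^{(l)}$ is the Bellman operator of $\pi_t$ for the reward $r_0+\Lambda r_{i_t}$, applied to $\widehat Q^{(l-1)}$. This operator is affine and is a $\gamma$-contraction with fixed point $Q_t$. Writing $\mathbb E_t$ for the expectation given the history before step 4 of round $t$, we obtain

$$\|\mathbb E_t\widehat Q_t-Q_t\|_\infty\le2\Lambda H\gamma^h\le2\Lambda He^{-L}\le\frac{2\Lambda H}T.\tag{8}$$

Let $d^\star$ be the state marginal of $x^{\pi^\star}$, and define

$$X_t=\sum_sd^\star(s)\big\langle\pi^\star(\cdot\mid s)-\pi_t(\cdot\mid s),\widehat Q_t(s,\cdot)\big\rangle\in[-2U,2U].$$

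At each state the actor runs exponential weights with gains in $[-U,U]$. Its regret is at most $\ln|\mathcal A|/\alpha+\alpha TU^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since $\alpha=1/(U\sqrt T)$, this gives $\sum_tX_t\le UL\sqrt T$. Therefore, with probability at least $1-e^{-L}$,

$$\sum_t\mathbb E_tX_t\le UL\sqrt T+U\sqrt{8TL}\le3UL\sqrt T.\tag{9}$$

Since $\pi^\star$ is feasible, $V^\star\le V_0^{\pi^\star}+\Lambda V_{i_t}^{\pi^\star}$. The performance difference identity and (8) now give

$$V^\star-V_0^{\pi_t}-\Lambda V_{i_t}^{\pi_t}\le H\sum_sd^\star(s)\big\langle\pi^\star(\cdot\mid s)-\pi_t(\cdot\mid s),Q_t(s,\cdot)\big\rangle\le H\,\mathbb E_tX_t+\frac{4\Lambda H^2}T.$$

By (9), the average over $t$ is at most $12\Lambda H^2L^2/\sqrt T+4\Lambda H^2/T\le13\Lambda H^2L^2/\sqrt T$. ∎

### A.2 Proof of Proposition 2

The hypotheses imply $B\ge4$ and $L\ge4$. There are at most $2T$ intervals in total. The first lemma controls the constraints that are being tracked.

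**Lemma 3.** With probability at least $1-4nTe^{-L}$, every interval $I$ of level $j<J$ and every $i\in\mathcal C(I)$ satisfy $G_i(I)\le\Theta_j/B^2$.

For an interval $I$ of level $j<J$ and a set $S\subseteq[n]$, define

$$\Phi_I(S)=\sum_{i\in S}\exp\big(G_i(I^-)/\Theta_j\big).$$

Call $S$ a *threshold set* for $I$ if there are points $z^1,\dots,z^{|I|}$ and a real number $y$ such that

$$S=\Big\{i:\sum_lr_i(z^l)<y\Big\}.$$

The second lemma holds for all threshold sets at once. This allows the points $z_t$ to depend on the pool.

**Lemma 4.** With probability at least $1-6nTe^{-L}$, the following holds for every interval $I$ of level $j<J$. If $\Phi_I([n])\le11n$, then $\mathcal C(I)$ meets every threshold set $S$ for $I$ with $\Phi_I(S)\ge n/B^2$.

Assume that the conclusions of both lemmas hold. We prove by induction on $j$ that

$$G_i(I)\le\Theta_j\qquad\text{for every level-}j\text{ interval }I\text{ and every }i\in[n].\tag{10}$$

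For $j=0$, we have $G_i(I)\le2\le\Theta_0$.

Suppose (10) holds at level $j<J$. Take a level-$(j+1)$ interval with children $I_1,\dots,I_{B^2}$, and put

$$\Psi_l=\sum_{i=1}^n\exp\big(G_i(I_1\cup\dots\cup I_l)/\Theta_j\big).$$

Then $\Psi_0=n$ and $\Psi_{l-1}=\Phi_{I_l}([n])$. We show by induction on $l$ that

$$\Psi_l\le e^{l/B^2}\Big(1+\frac{el}{B^2}\Big)n,\qquad0\le l\le B^2.\tag{11}$$

The right side is at most $e(1+e)n<11n$.

Suppose (11) holds for $l-1$, and let $S=\{i:G_i(I_l)>\Theta_j/B^2\}$. By (3), $S$ is a threshold set for $I_l$. By Lemma 3, it is disjoint from $\mathcal C(I_l)$. Lemma 4 therefore gives $\Phi_{I_l}(S)<n/B^2$.

In passing from $\Psi_{l-1}$ to $\Psi_l$, each term outside $S$ is multiplied by at most $e^{1/B^2}$. By (10), each term in $S$ is multiplied by at most $e$. Hence

$$\Psi_l\le e^{1/B^2}\Psi_{l-1}+\frac{en}{B^2},$$

which proves (11) for $l$.

At $l=B^2$, every term of $\Psi_l$ is at most $11n$. So the regret against every $i$ on the parent is at most $\Theta_j\ln(11n)\le B\Theta_j=\Theta_{j+1}$. This proves (10). The case $j=J$ is the claimed bound, because $\Theta_J=6LB^2\sqrt T$.

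Level $j$ has $T/B^{2j}$ intervals, and each uses at most $B^{2j}\lceil n/m\rceil$ probes. Summing over $j<J$ gives $JT\lceil n/m\rceil$. The storage consists of $J$ pools of at most $60q$ indices and scores, $J$ records with at most $\min\{d,T\}$ nonzero counts each, $m$ accumulators, and a constant number of counters. ∎

### A.3 Proof of Theorem 2

In every instance below, the states $s_1,s_2,\dots$ are independent draws from a fixed distribution $\mu$ with $\min_s\mu(s)\ge1/D$, regardless of the actions and signals. So Assumption 2 holds.

**Part (a).** Let $\rho$ be concentrated on a state $\sigma$ with $\mu(\sigma)=1/D$, and let $\mu$ be uniform on the other states. All signals vanish outside $\sigma$. Then

$$V_i^\pi=\kappa\sum_a\pi(a\mid\sigma)r_i(\sigma,a),\qquad\kappa=1+\frac{\gamma H}D\ge1.$$

The expected number of visits to $\sigma$ in $K$ steps is at most $v=1+K/D$. Put $\epsilon=4\delta$, and let $\bar p$ be the average announced probability of action 1 at $\sigma$.

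*The term $N/M$.* At $\sigma$, every action other than 1 has reward $0$ and all utilities equal to $1$, so Assumption 1 holds with $\xi=1$. Action 1 has reward $1$, and its utility signals $Z_1,\dots,Z_N$ are independent signs. In instance $0$ they all have mean zero. In instance $j\in[N]$, the mean of $Z_j$ is changed to $-\epsilon$.

In instance $0$, a $\delta$-solution has $1-\bar p\le\delta$. In instance $j$, it has $(1-\bar p)-\epsilon\bar p\ge-\delta$, so

$$1-\bar p\ge\frac{\epsilon-\delta}{1+\epsilon}\ge2\delta.$$

Let $P_j$ be the joint law, in instance $j$, of the learner's random seeds, the states, and $\omega_0,\dots,\omega_K$. These determine $\bar p$. So $P_0$ and $P_j$ are at total variation distance at least $1/3$, and Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge2/9$.

We bound these divergences by the chain rule. Condition on the seeds, all the states, and $\omega_0,\dots,\omega_k$. If $(s_k,a_k)\ne(\sigma,1)$, then $\omega_{k+1}$ is the same in all instances. Otherwise $\omega=\omega_{k+1}$ is a function of $Z$. Let $y_j(\omega)=\mathbb E_0[Z_j\mid\omega]$. The likelihood ratio of $\omega$ in instance $j$ to instance $0$ is $1-\epsilon y_j(\omega)$. Since $\mathbb E_0y_j=0$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, this step contributes at most $\epsilon^2\mathbb E_0y_j^2$ to the divergence.

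Let $\mathrm I$ denote mutual information in instance $0$. Pinsker's inequality and the independence of the $Z_j$ give

$$\sum_j\mathbb E_0y_j^2\le2\sum_j\mathrm I(Z_j;\omega)\le2\,\mathrm I(Z;\omega)\le2M\ln2.$$

Summing over the steps and over $j$ yields $2N/9\le2\epsilon^2Mv\ln2$. Hence

$$100\,v\ge\frac N{M\delta^2}.\tag{12}$$

*The term $|\mathcal A|$.* Now let all utilities at $\sigma$ equal $1$, and let the rewards there be random signs. In the base instance, action 1 has mean $\epsilon$ and the others have mean $0$. Some action $a\ne1$ is taken at $\sigma$ at most $v/(|\mathcal A|-1)$ times in expectation. In the alternative instance, change its mean to $2\epsilon$.

A $\delta$-solution has $\bar p\ge3/4$ in the base instance and $\bar p\le1/4$ in the alternative. Each use of $a$ at $\sigma$ contributes $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$ to the divergence between the two runs. Thus $2/9\le4\epsilon^2v/(|\mathcal A|-1)$, and

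$$576\,v\ge\frac{|\mathcal A|}{\delta^2}.\tag{13}$$

Adding (12) and (13) gives $v\ge(|\mathcal A|+N/M)/(676\delta^2)\ge2$. Therefore $K/D=v-1\ge v/2$, which proves (a).

**Part (b).** In set disjointness, Alice holds $u^1\in\{0,1\}^N$, Bob holds $u^2\in\{0,1\}^N$, and they must decide whether $u_i^1=u_i^2=1$ for some $i$. A public-coin protocol with any fixed error probability below $1/2$ needs $\Omega(N)$ bits of communication (Kalyanasundaram and Schnitger, 1992).

Let $\rho$ be uniform on two states $\sigma_1,\sigma_2$, each of $\mu$-probability $1/D$. Let $\mu$ be uniform on the other states, where all signals vanish. At $\sigma_l$, action 1 has reward $1$ and utilities $\frac12-u_i^l$. Every other action has reward $0$ and utilities $1$. Each $\sigma_l$ has discounted weight $\frac12+\gamma H/D\ge\frac12$, so Assumption 1 holds with $\xi=1$.

Let $\bar p_l$ be the average announced probability of action 1 at $\sigma_l$. If the inputs are disjoint, always taking action 1 is feasible, so a $\delta$-solution has

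$$\bar p_1+\bar p_2\ge2-2\delta>1.9.$$

If they share an index, that constraint forces $2-\frac32(\bar p_1+\bar p_2)\ge-2\delta$, so $\bar p_1+\bar p_2<1.4$.

The players simulate the learner, using public coins for the states and the seeds. At each visit to $\sigma_l$, the holder of $u^l$ computes the next memory and sends it. Both players can compute all other steps and all announcements. The expected number of messages is at most $1+2K/D$. Aborting when twelve times this number is exceeded raises the error probability to at most $1/3+1/12<1/2$. Hence $12M(1+2K/D)=\Omega(N)$.

**Part (c).** Let $\rho$ and $\mu$ be uniform, and let all utilities equal $1$. Choose $f:\mathcal S\to\mathcal A$ uniformly at random, and set $r_0(s,a)=\mathbf 1\{a=f(s)\}$. A $\delta$-solution must contain a policy with

$$\frac1{|\mathcal S|}\sum_s\pi(f(s)\mid s)\ge\frac34.$$

For a fixed policy, Hoeffding's inequality bounds the probability of this event by $e^{-|\mathcal S|/8}$. The learner has at most $K2^M$ possible announcements. Hence $K2^Me^{-|\mathcal S|/8}\ge2/3$, which implies (c). ∎

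### A.4 Proof of Corollary 1

Suppress the announcements of Algorithm 1. In each round, make $|\mathcal S|$ additional rollouts of $\pi_t$, and collect the returned pairs in one histogram. Let $\widehat x$ be the final normalized histogram. Announce $\widehat\pi(a\mid s)\propto\widehat x(s,a)$, taking it to be uniform at unseen states. This adds $\widetilde{\mathcal O}(d)$ bits to $M_0$. Including the new rollouts in the count $W$ of Section 4.3 gives the stated number of steps.

For a distribution $x$ on pairs, define the affine map

$$F(x)=\sum_ax(\cdot,a)-(1-\gamma)\rho-\gamma\sum_{s,a}x(s,a)\mathcal P(\cdot\mid s,a).$$

It vanishes at every $x^\pi$. So $F(\widehat x)$ is an average of $|\mathcal S|T$ martingale differences of Euclidean norm at most $2$.

A sum of $u$ such differences has norm above $\sqrt{8uL}$ with probability at most $2e^{-L}$ (Pinelis, 1994, Theorem 3.5). Outside this event, $\|F(\widehat x)\|_1\le\sqrt{8L/T}$. The state marginals of $\widehat x$ and $x^{\widehat\pi}$ differ by the row vector $F(\widehat x)(\mathrm{Id}-\gamma P^{\widehat\pi})^{-1}$, where $P^{\widehat\pi}$ is the state transition matrix of $\widehat\pi$. Both distributions use the policy $\widehat\pi$, so

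$$\|\widehat x-x^{\widehat\pi}\|_1\le H\sqrt{8L/T}.$$

Also, $|\langle\widehat x,r_i\rangle-\bar V_i/H|\le\sqrt{2L/T}$ for all $i=0,\dots,N$, except with probability $2ne^{-L}$. Combining these bounds with (6) gives

$$|V_i^{\widehat\pi}-\bar V_i|\le5H^2\sqrt{L/T}\le\delta.$$

The additional failure probability is $(2n+2)e^{-L}\le p$. ∎

### A.5 Proof of Corollary 2

Let the row player maximize. Run two copies of the dual update with $m=1$ and the common parameters

$$B=\lceil\ln(11\max\{d,n\})\rceil,\qquad T=B^{2J},\qquad L=\lceil\ln(22ndT/p)\rceil.$$

The column player draws $i_t$ and uses the functions $z\mapsto A_{zi}$. The row player draws $z_t$ and uses the functions $i\mapsto-A_{zi}$. Given the history, the two draws are independent. Each player obtains its signals, $Y_t$ or $Y'_t$, by independently rounding the entries it reads.

Proposition 2 applies to both players. Adding the two bounds gives

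$$\max_z\sum_tA_{zi_t}-\min_i\sum_tA_{z_ti}\le12LB^2\sqrt T-\sum_t\big(Y_{t,i_t}+Y'_{t,z_t}\big).$$

The terms of the last sum lie in $[-2,2]$ and have conditional mean zero. So that sum is at least $-\sqrt{8TL}$, except with probability $e^{-L}$. The total failure probability is at most $(10(n+d)T+1)e^{-L}\le p$. The empirical strategies therefore have duality gap at most $\delta$ for some $T=\widetilde{\mathcal O}(\delta^{-2})$.

Each probe reads one entry, and a pool never has more members than its player has actions. Hence the number of queries is $\mathcal O(JT(d+n))$. The storage, including the two empirical strategies, is $\widetilde{\mathcal O}(T)$ bits, because $q\le9B^2LT$. ∎

## Appendix B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Problem (1) is a feasible linear program over the polytope of occupancy distributions (Altman, 1999). Linear programming duality gives $\lambda^\star\ge0$ satisfying the stated inequality. Applying that inequality to the policy of Assumption 1 gives $-H+\xi\|\lambda^\star\|_1\le V^\star\le H$. ∎

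### B.2 Proof of Lemma 2

Suppose a hitting time has mean at most $c$ from every starting state. By Markov's inequality and the Markov property, it exceeds $u\lceil2c\rceil$ with probability at most $2^{-u}$.

For going to a state, take $c=D$. For the geometric part of a rollout, take $c=H$. Under uniform actions, each visit to $s$ executes a given pair $(s,a)$ with probability $1/|\mathcal A|$, so for executing that pair we may take $c=|\mathcal A|(D+1)$. A union bound over the two parts of a rollout, or over the $d$ pairs of a sweep, proves the lemma. ∎

### B.3 Proof of Lemma 3

For the analysis, assign a weight to every pair $(I,i)$ with $I$ of level below $J$ and $i\in[n]$. The weight starts at $1$. It follows (4) during $I$ if $i\in\mathcal C(I)$, and is unchanged at all other times. The initial total weight is at most $2nT$.

Consider a current entry $e$ with index $i(e)$, step size $\eta_e$ and weight $w_e$. Let $\Delta_e=Y_{t,i_t}-Y_{t,i(e)}$. Then $|\Delta_e|\le2$ and $|\eta_e\Delta_e|\le1/2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, round $t$ multiplies $w_e$ by

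$$\exp(\eta_e\Delta_e-4\eta_e^2)\le1+\eta_e\Delta_e.$$

Given $\mathcal F_t$ and $Y_t$, step 2 draws an entry with probability proportional to $\eta_ew_e$. Therefore

$$\mathbb E\Big[\sum_e\eta_ew_e\Delta_e\,\Big|\,\mathcal F_t,Y_t\Big]=0.$$

So the total weight is a nonnegative supermartingale. By Markov's inequality, its final value is at most $e^L$, except with probability $2nTe^{-L}$.

On this event, the final score $g$ of each level-$j$ entry satisfies $\eta_jg-4\eta_j^2B^{2j}\le L$. That is,

$$g\le(4L+1)B^j\le5LB^j.$$

By the Azuma–Hoeffding inequality, except with probability $2nTe^{-L}$, all pairs $(I,i)$ also satisfy

$$\sum_{t\in I}\big(Y_{t,i}-r_i(z_t)\big)\le\sqrt{2L}\,B^j\le LB^j.$$

For $i\in\mathcal C(I)$, adding the two bounds gives $G_i(I)\le6LB^j=\Theta_j/B^2$. ∎

### B.4 Proof of Lemma 4

Fix $I$ and condition on the history before its pool is built. This fixes the numbers $\phi_i=\exp(G_i(I^-)/\Theta_j)$. We may assume that $\sum_i\phi_i\le11n$.

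*Estimates.* We have $|I^-|\le B^{2j+2}$, and each $\widehat r_i$ averages $B^{2j}$ independent signals. By Hoeffding's inequality, except with probability $2ne^{-L}$,

$$|\widehat G_i-G_i(I^-)|\le B^{2j+2}\sqrt{2L/B^{2j}}\le\Theta_j\qquad\text{for all }i.$$

The probes do not depend on the selection coins. We may therefore condition on estimates that satisfy this bound. The selections are then independent, and $i$ is selected with probability between $\min\{1,q\phi_i/(en)\}$ and $eq\phi_i/n$.

*Size.* The expected number of selected indices is at most $11eq\le30q$. By the Chernoff bound, more than $60q$ are selected with probability at most $e^{-10q}\le e^{-L}$. Otherwise every selected index enters the pool.

*Threshold sets.* A fixed set $S$ with $\Phi_I(S)\ge n/B^2$ contains no selected index with probability at most

$$\exp\Big(-\frac q{eB^2}\Big)\le e^{-3d_*L},\qquad d_*=\min\{d,T\}.$$

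A threshold set is determined by a histogram of $|I|$ points and a threshold. There are at most $\min\{(T+1)^d,d^T\}\le e^{d_*L}$ histograms, and each gives at most $n+1\le e^L$ different sets. By a union bound, some threshold set of weight at least $n/B^2$ is missed with probability at most $e^{(d_*+1-3d_*)L}\le e^{-L}$.

The failure probability for $I$ is thus at most $(2n+2)e^{-L}\le3ne^{-L}$. Summing over at most $2T$ intervals proves the lemma. ∎
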